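# Chaotic Laps of Guiding Vector Fields on Occluded Paths in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot patrolling a closed path meets the same obstacle on every lap. In the plane its laps cannot be chaotic. We show that in three dimensions one sufficiently small static obstacle can make them so. First, consider any memoryless Lipschitz avoidance law of bounded range that strictly repels from the obstacle and whose deadlock set has zero area. On every smooth closed path, and at every prescribed convergence rate, it has a horseshoe for suitable defining functions, gains and obstacle positions. Second, consider the composite guiding vector field of Yao, Lin, Anderson and Cao for a ball, with nonzero circulation about the path tangent. If the bump function satisfies an explicit steepness condition, suitable positions give horseshoes with any number of symbols, whatever the defining functions and gains. Third, for a centered ball, orthonormal gradients and a large mean gain, we find the exact threshold on the gain difference. Below it the laps converge to a torus. Above it, for a positive-measure set of mean gains, a positive volume of trajectories is chaotic.

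## I. Introduction

Guiding vector fields steer a robot onto a geometric path and along it without a timing law [2], [3]. This suits tasks such as patrolling, in which a closed path is traversed indefinitely. For occluded paths, Yao, Lin, Anderson and Cao [1] blend a path-following field with a reactive field that circulates around each obstacle. In the plane they give conditions for safety and for escape from the reactive areas, and they show that blending typically forces a saddle point. They also propose a field in $\mathbb R^3$, whose analysis they leave open.

These guarantees concern one encounter at a time. On a closed path, the way the robot leaves the obstacle determines how it arrives one lap later. *Does the robot settle into a repeatable route?* In the plane, the Poincaré–Bendixson theorem says that it does, provided it stays bounded and away from equilibria. In space one might expect the same once the path attracts strongly, since almost all of the deviation is erased between encounters. This expectation turns out to be false.

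Earlier studies of reactive avoidance concentrate on getting stuck. Unavoidable saddles go back to navigation functions [4]. In [5], safety filters are shown to create undesired equilibria and, in dimension three, limit cycles; the nominal task there is point stabilization. The method of [6] handles nonlinear nominal dynamics and concave obstacles. We know of no result, in these works or elsewhere, on chaos generated by repeated encounters.

The closest dynamical results concern homoclinic loops. Shilnikov [7] found horseshoes near a loop to a saddle-focus. Afraimovich and Shilnikov [8], Wang and Young [9], and Wang and Ott [10] studied return maps that degenerate to circle maps under strong contraction. The strange attractors in [9], [10] are obtained for sufficiently large shear or forcing frequency, so these results do not locate the exact onset.

*Contributions:* All results concern one obstacle that is small relative to the path and its vector field.

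1) We prove a topological limitation (Theorem 1). Every memoryless, strictly repelling law with a zero-area deadlock set has a horseshoe on any closed path, at any prescribed convergence rate. The defining functions, gains and obstacle position are chosen depending on the law. No symmetry, convexity, circulation or hyperbolicity is assumed.

2) For the field of [1] around a ball, with circulation axis tangent to the path and a sufficiently steep bump function, only the position has to be chosen (Theorem 2). The mechanism is Shilnikov's.

3) For such a ball centered on a path of length $L$ with orthonormal gradients, and without the steepness condition, the onset of chaos at large mean gain is exactly
$$|\omega|\,\sinh\big(|k_1-k_2|L\big)=1$$
(Theorem 3). Here $k_1,k_2$ are the path-following gains and $\omega$ is an explicit ratio of circulation to repulsion. Observable chaos occurs, for a positive-measure set of mean gains, at every value above this threshold.

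*Paper Structure:* Section II formulates the problem and Section III computes the lap map. Sections IV–VI prove the three theorems. Section VII gives an example and Section VIII concludes.

## II. Problem Formulation

### A. Preliminaries and notations

Points of $\mathbb R^3$ are written $(x,z)$ with $z\in\mathbb R^2\cong\mathbb C$. We put $e_1=(1,0,0)$, $\hat w=w/|w|$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Smooth means $C^\infty$.

A planar map $F$ has an *$N$-horseshoe* if its restriction to some compact set $\Lambda$ with $F(\Lambda)\subseteq\Lambda$ is continuous and is semiconjugate onto the one-sided full shift on $N$ symbols. Its topological entropy is then at least $\log N$.

A horseshoe may be a null set. The stronger notion we use is a *physical SRB measure*. This is an ergodic invariant probability measure with a positive Lyapunov exponent and absolutely continuous conditional measures on unstable manifolds, which gives the time averages of a set of initial points of positive Lebesgue measure.

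### B. Desired paths

Let $\phi=(\phi_1,\phi_2)^\top:\mathbb R^3\to\mathbb R^2$ be smooth. Suppose $\mathcal P=\phi^{-1}(0)$ is a simple closed curve of length $L$ on which $\nabla\phi_1,\nabla\phi_2$ are independent. The path-following field is [1], [3]
$$\chi_{\mathcal P}=\nabla\phi_1\times\nabla\phi_2-k_1\phi_1\nabla\phi_1-k_2\phi_2\nabla\phi_2,\qquad k_1,k_2>0 .$$
We choose coordinates with $0\in\mathcal P$ and $\hat\chi_{\mathcal P}(0)=e_1$. With $s$ the arc length, the linearized error along $\mathcal P$ obeys
$$\frac{d\phi}{ds}=-G(s)\operatorname{diag}(k_1,k_2)\,\phi,\qquad G=\frac{D\phi\,D\phi^\top}{\sqrt{\det(D\phi\,D\phi^\top)}} .\tag{1}$$
The *convergence rate is at least $\gamma$* if $d|\phi|/ds\le-\gamma|\phi|$ for all solutions of (1) and all $s$.

The *Floquet matrix* $A$ is the derivative at $z=0$ of the return map of $\hat\chi_{\mathcal P}$ to a small disc in $\{x=0\}$. It is the monodromy of (1) expressed in the coordinate $z$. It is invertible, and its spectral radius is below one because $k_1\phi_1^2+k_2\phi_2^2$ strictly decreases along nonzero solutions of (1).

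### C. Obstacles and avoidance laws

We describe the obstacle at unit scale. Its repulsive boundary $\mathcal Q$ is a smooth closed connected surface in the open unit ball. Let $\mathcal F$ be the closed exterior of $\mathcal Q$.

**Definition 1.** An *avoidance law* is a locally Lipschitz map $\mathcal L:\mathcal F\times\mathbb S^2\to\mathbb R^3$ such that $\mathcal L(\zeta,w)=w$ for $|\zeta|\ge1$, and $W:=\mathcal L(\cdot,e_1)$ points strictly outward on $\mathcal Q$. Its *deadlock set* $\mathcal D$ consists of the points of $\mathcal F$ whose forward $W$-trajectory is bounded. The law is *thin* if $\mathcal D$ has zero two-dimensional Hausdorff measure.

The composite field of [1] has the form $\mathcal L(\zeta,w)=S(\zeta)w+Z(\zeta)\hat\chi_{\mathcal R}(\zeta)$, with bump functions $S,Z$ and a reactive field $\chi_{\mathcal R}$.

**Remark 1.** Thinness includes the best case allowed by index theory. If $\mathcal Q$ is a sphere, the indices of the equilibria in $\mathcal F$ sum to $-1$. A lone hyperbolic equilibrium is therefore a sink or has a one-dimensional stable manifold. In the latter case the law is thin if no other trajectories are trapped.

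### D. Problem formulation

Scale the obstacle by $\epsilon>0$ and place it at $\epsilon(0,b)$, where $b\in\mathbb R^2$ is the *offset*. The closed loop is
$$\dot\xi=\mathcal L\big(\zeta,\hat\chi_{\mathcal P}(\xi)\big),\qquad \zeta=\xi/\epsilon-(0,b).\tag{2}$$
Suppose the trajectory from $\zeta=(-2,z)$ passes the obstacle and follows $\mathcal P$ once around. It then arrives at a point $\zeta=(-2,F_\epsilon(z))$. We call $F_\epsilon$ the *lap map*.

**Problem.** Determine whether $F_\epsilon$ can be chaotic, and whether strong attraction to $\mathcal P$ or a good choice of $\mathcal L$ prevents this.

Trajectories through a compact invariant set of $F_\epsilon$ never meet $\mathcal Q$ and finish every lap in uniformly bounded time. The chaos in question is thus compatible with both safety and progress.

## III. The Lap Map

Let $\mathcal K=\{z:(-2,z)\in\mathcal D\}$. Since $W=e_1$ outside the unit ball, the $W$-trajectory from $(-2,z)$ with $z\notin\mathcal K$ reaches a point $(2,g(z))$. By continuous dependence, $\mathcal K$ is compact and the *passage map* $g$ is continuous on $\mathbb R^2\setminus\mathcal K$. Moreover, $g(z)=z$ for $|z|\ge1$.

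**Lemma 1 (Small obstacles).** *Let $\mathcal C\subset\mathbb R^2\setminus\mathcal K$ be compact. For small $\epsilon$ the map $F_\epsilon$ is defined and continuous on $\mathcal C$. As $\epsilon\to0$ it converges to*
$$F(z)=A\,g(z)+(A-I)\,b,\tag{3}$$
*uniformly for $z\in\mathcal C$ and for $b,k_1,k_2$ in compact sets. If $\mathcal L$ is smooth, the convergence is $C^2$ in $(z,k_1,k_2)$.*

*Proof.* In the variable $\zeta$ and the time $t/\epsilon$, the field (2) converges to $W$ on bounded sets. Its passage map $g_\epsilon$ from $x=-2$ to $x=2$ therefore converges to $g$ on $\mathcal C$, with all derivatives if $\mathcal L$ is smooth.

In the variable $\xi$, let $H(x_0,x_1,\cdot)$ be the transition map of $\hat\chi_{\mathcal P}$ from $\{x=x_0\}$ to $\{x=x_1\}$, going once around $\mathcal P$. It is smooth near the origin. Since $\hat\chi_{\mathcal P}(0)=e_1$,
$$H(x_0,x_1,z)=Az+O(x_0^2+x_1^2+|z|^2).$$
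The trajectory from $x=2\epsilon$ to $x=-2\epsilon$ stays within $O(\epsilon)$ of the embedded curve $\mathcal P$. It is near the origin only at its two ends, where $x$ increases, so it misses the obstacle's range. Hence
$$F_\epsilon(z)=\epsilon^{-1}H\big(2\epsilon,-2\epsilon,\epsilon(g_\epsilon(z)+b)\big)-b,$$
and the claims follow. ∎

The next criterion is standard; see [11]. Let $B=I\times J$ be a compact rectangle in affine coordinates. A *crossing* is a path in $B$ joining the two sides $\partial I\times J$.

**Lemma 2 (Horseshoes).** *Let $F$ be continuous on disjoint compact sets $B_1,\dots,B_N\subseteq B$, with $F(B_j)\subset\mathbb R\times\operatorname{int}J$. Suppose there is $\eta>0$ such that every crossing has, for each $j$, a subpath in $B_j$ whose endpoints are mapped to opposite sides of $I\times\mathbb R$, at distance at least $\eta$ from it. Then every continuous map sufficiently close to $F$ on $\bigcup_j B_j$ has an $N$-horseshoe.*

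*Proof.* Nearby maps satisfy the same hypotheses with $\eta/2$. Hence each crossing has a subpath in $B_j$ whose image is a crossing. By induction every finite itinerary through the $B_j$ occurs, and by compactness every infinite one does. The points whose orbits stay in $\bigcup_jB_j$ form a compact set, on which the itinerary map is the required semiconjugacy. ∎

## IV. A Limitation of All Thin Avoidance Laws

Trajectories leaving $\mathcal Q$ form a wake that incoming trajectories cannot enter. A thin law has to open this hole out of a very small set, which forces it to bend arbitrarily short segments by a fixed amount.

**Lemma 3 (Bending).** *For a thin law there is $d_0>0$ with the following property. For every $\delta>0$ there are a segment $[p,q]\subset\mathbb R^2\setminus\mathcal K$ shorter than $\delta$, a point $m\in[p,q]$ and a unit vector $\ell$ such that*
$$\ell^\top g(p)=\ell^\top g(q)\le\ell^\top g(m)-d_0 .$$

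*Proof. Step 1: $g$ omits a disc.* The surface $\mathcal Q$ has positive area, so it contains a point outside $\mathcal D$. The flow maps a neighborhood of this point in $\mathcal Q$ continuously into $\{x=2\}$. This map is injective, because a trajectory meets $\mathcal Q$ at most once. By invariance of domain, its image contains a disc with some center $w$ and radius $2d_0$. Trajectories from $\{x=-2\}$ never meet $\mathcal Q$, so $|g-w|\ge2d_0$ everywhere.

*Step 2: most lines miss $\mathcal K$.* Let $\pi$ be a Lipschitz map from $\mathcal K$ to a line or a circle. Then $[-3,-2]\times\pi(\mathcal K)$ is a Lipschitz image of $[-3,-2]\times\mathcal K\subseteq\mathcal D$. It has zero area, so $\pi(\mathcal K)$ is null. Thus almost every horizontal and vertical line misses $\mathcal K$. So does almost every ray from any given point outside $\mathcal K$.

*Step 3: a short segment straddles the disc.* Take a large square containing $w$ and the unit disc. On its boundary $g$ is the identity and winds once around $w$. Cut the square into rectangles of diameter less than $\delta$, using lines that miss $\mathcal K$. Winding numbers add, so $g$ has nonzero winding number around $w$ on the boundary of one rectangle.

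Fix $p$ on that boundary. There is a boundary point $q$ such that $g(q)-w$ is a negative multiple of $g(p)-w$. By Step 2, an arbitrarily small displacement of $q$ makes $[p,q]$ miss $\mathcal K$. After such a displacement, the perpendicular from $w$ to the line through $g(p)$ and $g(q)$ has length less than $d_0$, and its foot lies between these two points.

By continuity, $g(m)$ lies on this perpendicular line for some $m\in[p,q]$. By Step 1, $g(m)$ is at distance at least $d_0$ from the line through $g(p)$ and $g(q)$. Let $\ell$ be the unit normal of that line pointing toward $g(m)$. ∎

**Lemma 4 (Attainable Floquet matrices).** *Let $\gamma>0$, and let $u,\ell$ be unit vectors with $u^\top\ell\ge0$. Put $\lambda=\frac12(1+u^\top\ell)e^{-\gamma L}$. Then $\lambda u\ell^\top$ is a limit of Floquet matrices of path-following fields for the same oriented path $\mathcal P$, each with convergence rate at least $\gamma$.*

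*Proof.* Replacing $\phi$ by $M\phi$, with $M$ smooth and $\det M>0$, preserves the oriented path and replaces $D\phi$ by $MD\phi$ on it. Any smooth positive definite symmetric matrix function on $\mathcal P$ extends to one on $\mathbb R^3$.

Use $M=(D\phi D\phi^\top)^{-1/2}$, followed by a constant rotation. This makes the gradients orthonormal on $\mathcal P$ and equal, at the origin, to the coordinate vectors of the $z$-plane. A further factor $G^{1/2}$ then realizes in (1) any smooth periodic positive definite symmetric $G$ with $\det G=1$. If $G(0)=I$ and $k_1=k_2=k$, then $A$ is the monodromy of $d\phi/ds=-kG\phi$.

For a unit vector $n$ and $k>\gamma$, let
$$G_n=\frac\gamma k\,nn^\top+\frac k\gamma\,(I-nn^\top).$$
Then $kG_n\succeq\gamma I$, and $\exp(-kG_nL/3)\to e^{-\gamma L/3}nn^\top$ as $k\to\infty$. Let $n$ bisect $u$ and $\ell$, and use $G_\ell,G_n,G_u$ on successive thirds of the path. The monodromy tends to
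$$e^{-\gamma L}\,uu^\top nn^\top\ell\ell^\top=\lambda u\ell^\top .$$
Finally, for fixed $k$, approximate $\log G$ in $L^1$ by smooth periodic traceless symmetric functions that vanish at $s=0$ and have no larger supremum norm. This preserves $kG\succeq\gamma I$ and changes the monodromy arbitrarily little. ∎

**Theorem 1.** *Let $\mathcal L$ be a thin avoidance law, $\mathcal P$ a closed path as in Section II, and $\gamma>0$. There are defining functions of $\mathcal P$ and gains with convergence rate at least $\gamma$, a nonempty open set of offsets, and $\epsilon_0>0$, such that $F_\epsilon$ has a $2$-horseshoe for these offsets and all $\epsilon<\epsilon_0$.*

*Proof.* Apply Lemma 3 with $\delta=d_0e^{-\gamma L}/2$. Put $d=|q-p|$ and $u=(q-p)/d$. Exchanging $p$ and $q$ if necessary, assume $u^\top\ell\ge0$. With $\lambda$ as in Lemma 4, we have $\eta:=(\lambda d_0-d)/2>0$.

First consider (3) with $A=\lambda u\ell^\top$. Since $A-I$ is invertible, we can choose $b$ so that
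$$F(z)=p+\big[\lambda\,\ell^\top(g(z)-g(p))-\eta\big]\,u .$$
Use coordinates $z=p+tu+yu^\perp$. The $y$-component of $F$ vanishes. Its $t$-component equals $-\eta$ at $p$ and at $q$, and is at least $d+\eta$ at $m$.

Choose $t_-<t_+$ close to the $t$-coordinate of $m$, and a short interval $J$ around $0$. Lemma 2 then applies, with margin $\eta/2$, to
$$I=[0,d],\qquad B_1=[0,t_-]\times J,\qquad B_2=[t_+,d]\times J .$$
By Lemma 4, some path-following field with rate at least $\gamma$ has a Floquet matrix as close to $\lambda u\ell^\top$ as we wish. This choice does not affect $g$. For nearby offsets and small $\epsilon$, Lemma 1 makes $F_\epsilon$ uniformly close to $F$ on $B_1\cup B_2$. ∎

**Remark 2.** The defining functions in this proof may be badly conditioned. Theorem 1 excludes any guarantee of regular laps that assumes only a thin law and a lower bound on the convergence rate. In the next two sections the defining functions are given in advance.

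## V. Analysis of the Composite Vector Field

We take a spherical reactive boundary and the three-dimensional reactive field of [1]:
$$\varphi(\zeta)=|\zeta|^2-1,\qquad\chi_{\mathcal R}=\nabla\varphi\times v-k_r\varphi\nabla\varphi,\qquad\mathcal L(\zeta,w)=Sw+Z\hat\chi_{\mathcal R},$$
where $k_r>0$. Normalization makes $\hat\chi_{\mathcal R}$ scale invariant, so (2) is exactly the composite field of a ball of radius $\epsilon$.

**Assumption 1.** The circulation vector is $v=v_0e_1$. The bump functions are smooth functions of $r=|\zeta|$ with $S+Z=1$. For some $r_Q\in(0,1)$, we have $S=0$ for $r\le r_Q$, $S=1$ for $r\ge1$, and $S'>0$ in between.

The explicit bump functions of [1] have this form. The product $Z\hat\chi_{\mathcal R}$ is smooth across $r=1$, because $Z$ is flat there and $|\chi_{\mathcal R}|\ge2k_r r(1-r^2)$. Let $r_E$ be the radius at which $S=Z$, and put
$$\omega=-\frac{v_0}{k_r(1-r_E^2)},\qquad\nu=4r_ES'(r_E).\tag{4}$$

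**Lemma 5 (Passage around a ball).** *Under Assumption 1, $\mathcal L$ is a thin avoidance law with $\mathcal Q=\{r=r_Q\}$ and $\mathcal K=\{0\}$. There are constants $r_0>0$, $\theta_0$ and smooth functions $R,\Theta$ such that*
$$g(e^{\sigma+i\theta})=r_0\exp\Big(R(\sigma)+i\big(\theta-\omega\sigma+\theta_0+\Theta(\sigma)\big)\Big).\tag{5}$$
*As $\sigma\to-\infty$, $R$ and $\Theta$ tend to zero with all their derivatives, and $R=O(e^{\nu'\sigma})$ for each $\nu'\in(0,\nu)$. Moreover, $0<|g(z)|\le\max(1,|z|)$.*

*Proof.* Write $z=\rho e^{i\theta}$, $\kappa=k_r(1-r^2)$ and $D=(\kappa^2r^2+v_0^2\rho^2)^{1/2}$. Inside the unit ball, $W$ reads
$$\dot x=S+\frac{Z\kappa}{D}\,x,\qquad\dot\rho=\frac{Z\kappa}{D}\,\rho,\qquad\dot\theta=-\frac{Zv_0}{D}.$$
It points strictly outward on $\mathcal Q$. Off the axis, $\rho$ strictly increases inside the ball, while $W=e_1$ outside it. By LaSalle's principle no off-axis trajectory is bounded, so the law is thin. The bounds on $|g|$ hold because $\{\rho=0\}$ and $\{\rho\ge1\}$ are invariant.

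On the negative half-axis $\dot x=2S-1$, so the trajectory from $(-2,0)$ converges to $(-r_E,0)$. For the $(x,\rho)$-system this point is a saddle, with eigenvalues $-2S'(r_E)$ and $1/(2r_E)$. Its local unstable manifold is a smooth graph $x=x^u(\rho)$. In the variables $y=x-x^u(\rho)$ and $\tau=\log\rho$,
$$\frac{dy}{d\tau}=P(y,e^\tau),\qquad\frac{d\theta}{d\tau}=\Omega(y,e^\tau),$$
where $P,\Omega$ are smooth, $P(0,\cdot)=0$, $P_y(0,0)=-\nu$ and $\Omega(0,0)=\omega$.

Choose $\delta$ so that $P_y\le-\nu'$ for $|y|,\rho\le\delta$. Let $y(\tau;\sigma)$ be the solution equal to $-\delta$ at $\tau=\sigma$. Then
$$|\partial_\sigma^jy(\tau;\sigma)|\le C_je^{-\nu'(\tau-\sigma)},\qquad\sigma\le\tau\le\log\delta,\quad j\ge0.\tag{6}$$
For $j=0$ this is immediate. For $j\ge1$, the derivative solves a linear equation with coefficient $P_y$ and bounded initial value. Each forcing term is a bounded multiple of a product of at least two lower derivatives, so (6) follows by induction.

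The angle gained up to $\tau=\log\delta$ equals
$$\omega(\log\delta-\sigma)+\int_\sigma^{\log\delta}\!\big(\Omega(0,e^\tau)-\omega\big)\,d\tau+\int_\sigma^{\log\delta}\!\big(\Omega(y,e^\tau)-\Omega(0,e^\tau)\big)\,d\tau .$$
Both integrals have limits as $\sigma\to-\infty$. For the second, substitute $\tau=\sigma+t$. The function $y(\sigma+t;\sigma)$ converges to a solution of $dy/dt=P(y,0)$, and (6) permits dominated convergence. By (6), both integrals also have bounded $\sigma$-derivatives of every order. A convergent function with this property has derivatives tending to zero.

It remains to compose with two regular transitions. The one from $x=-2$ to $y=-\delta$ multiplies $\rho$ by a smooth positive function of $\rho$ and adds a smooth function of $\rho$ to $\theta$. The one from $\rho=\delta$ to $x=2$ has exit radius and angle increment smooth in $y$ near $0$. This gives (5), with $r_0$ the exit radius of the unstable manifold. ∎

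**Theorem 2.** *Let Assumption 1 hold with $\omega\ne0$ and $\nu>1$. For any closed path, defining functions and gains as in Section II, and any $N\ge2$, there are a nonempty open set of offsets and $\epsilon_0>0$ such that $F_\epsilon$ has an $N$-horseshoe for these offsets and all $\epsilon<\epsilon_0$.*

*Proof.* Since $A-I$ is invertible, we can choose $b$ so that $F(z)=A(g(z)+ir_0)$. In the coordinates $z=A(t+iy)$, formula (5) gives
$$F=\big(r_0e^R\sin\vartheta,\ r_0(1-e^R\cos\vartheta)\big),\qquad\vartheta=\arg z-\omega\log|z|+\theta_0+\tfrac\pi2+\Theta .$$
Fix $1<\nu''<\nu'<\min(\nu,2)$, and $M$ with $|\omega|\log M=2\pi(N+2)$. Let
$$I=[\delta,M\delta],\qquad J=[-\delta^{\nu''},\delta^{\nu''}].$$
As $\delta\to0$, uniformly on $I\times J$, we have $R=O(\delta^{\nu'})$ and $\vartheta=-\omega\log t+\text{const}+o(1)$. Hence there are $N$ integers $j$ such that $\vartheta$ covers $[2\pi j-1,2\pi j+1]$ along every crossing. For these $j$, define
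$$B_j=\{(t,y)\in I\times J:\ |\vartheta-2\pi j|\le2M\delta/r_0\}.$$
On $B_j$ the second component of $F$ is $O(\delta^{\nu'})$, so it lies in $\operatorname{int}J$. Every crossing has a subpath in $B_j$ joining the two extreme values of $\vartheta$. At its ends the first component of $F$ is $\pm2M\delta(1+o(1))$. Fix a small $\delta$ and apply Lemmas 1 and 2. ∎

**Remark 3 (Other circulation axes).** Under Assumption 1, the saddle is the only complete trajectory in the shell $r_Q\le r\le1$. Maximal invariant sets vary upper semicontinuously and the saddle is hyperbolic, so this remains true for $v$ in a neighborhood of the line $\mathbb Re_1$. The law is then thin. Only $v/k_r$ matters, so Theorem 1 applies to every $v$ once $k_r$ is large.

**Remark 4 (No circulation).** Suppose $v=0$ and the gradients are orthonormal on $\mathcal P$, so that $A$ is symmetric positive definite. Trajectories in the $(x,\rho)$-plane do not cross, so $|g|$ increases with $|z|$. Thus $g=\nabla\Gamma$ for a convex radial function $\Gamma$. Write $\|z\|^2=z^\top A^{-1}z$ and $V(z)=\frac12\|z-(A-I)b\|^2-\Gamma(z)$. Convexity gives the descent inequality of the concave–convex procedure [12],
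$$V(F(z))\le V(z)-\tfrac12\|F(z)-z\|^2 .$$
All recurrent points of the limit map (3) are therefore fixed, for every offset and all gains. At the level of the limit map, Theorem 2 needs circulation, and Theorem 1 needs its freedom to choose $\phi$.

## VI. The Threshold for a Centered Ball

### A. Reduction to a circle map

Let Assumption 1 hold with $\omega\neq0$. Suppose $b=0$ and $\nabla\phi_1,\nabla\phi_2$ are orthonormal on $\mathcal P$. Fix $\Delta\in\mathbb R$ and write
$$k_1=k-\frac{\Delta}{2L},\qquad k_2=k+\frac{\Delta}{2L}.\tag{7}$$
Align the $z$-axes with the gradients at the origin. By (1), $A=e^{-kL}A_0$ with $A_0=\operatorname{diag}(e^{\Delta/2},e^{-\Delta/2})$.

Use coordinates $z=A(r_0e^{y+i\theta})$ on the annulus $\theta\in\mathbb T$, $|y|\le1$. The angle $\theta$ records the side on which the robot last left the ball. By (5),
$$F(\theta,y)=T_a(\theta,y)+(\Theta(\sigma),R(\sigma)),\qquad T_a(\theta,y):=(h(\theta)+a-\omega y,\ 0),$$
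where
$$h(\theta)=\arg(A_0e^{i\theta})-\omega\log|A_0e^{i\theta}|,\qquad a=\theta_0+\omega(kL-\log r_0),$$
and $\sigma=\log r_0-kL+y+\log|A_0e^{i\theta}|$. Lemmas 1 and 5 now give the following.

**(★)** On intervals of $k$ of fixed length, $F_\epsilon$ is arbitrarily $C^2$-close to $T_a$, jointly in $(\theta,y,a)$, if first $k$ is large and then $\epsilon$ is small.

The function $h$ is analytic, satisfies $h(\theta+\pi)=h(\theta)+\pi$, and has derivative
$$h'(\theta)=\frac{1+\omega\sinh\Delta\,\sin2\theta}{e^\Delta\cos^2\theta+e^{-\Delta}\sin^2\theta}.\tag{8}$$
Thus $h'>0$ if $|\omega\sinh\Delta|<1$. If $|\omega\sinh\Delta|>1$, then $h$ has exactly two critical points modulo $\pi$, both nondegenerate.

### B. Quadratic windows

We use three known results.

**Lemma 6.**

1) *(Block–Franke [13].) A smooth circle map that has critical points, all nondegenerate, has a periodic point.*

2) *(Martens–de Melo–van Strien [14, Theorem B].) For such a map, every periodic orbit of sufficiently large period has a multiplier of modulus greater than one.*

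3) *(Berger [15, Theorem 0.1].) There are $\alpha_0\in(-2,3)$ and $\beta_0>0$ such that, if $\Xi:\mathbb R^3\to\mathbb R^2$ has $C^2$-norm below $\beta_0$, then $(X,Y)\mapsto(X^2+\alpha,0)+\Xi(X,Y,\alpha)$ has a physical SRB measure for a set of $\alpha\in[-2,\alpha_0]$ of relative measure at least $1/2$.*

The next lemma needs no large parameter, which is what makes the threshold exact. Its proof uses the monotone envelopes of rotation theory [16] and a version of the rescaling near a homoclinic tangency [17].

**Lemma 7.** *Suppose $|\omega\sinh\Delta|>1$. Let $f_a=h+a$, and let $c$ be a local maximum of $h$. There are integers $n_N$, bounded reals $a_N$, and nonzero reals $\sigma_N,\tau_N\to0$ such that*
$$\sigma_N^{-1}\Big(f^{\,n_N}_{a_N+\tau_N\alpha}(c+\sigma_NX)-c\Big)\longrightarrow X^2+\alpha$$
*with all derivatives on compact sets. The difference is taken modulo $2\pi$.*

*Proof. Step 1: good parameters.* The envelope $f_a^+(\theta)=\max_{\theta'\le\theta}f_a(\theta')$ is continuous and nondecreasing. It is constant on intervals $[c,c']+\pi\mathbb Z$, which contain all critical points, and it equals $f_a$ elsewhere. Its rotation number $\operatorname{rot}(a)=\lim_n(f_a^+)^n(\theta)/n$ is continuous, nondecreasing and unbounded in $a$.

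If $\operatorname{rot}(a)/\pi$ is irrational, the $f_a^+$-orbit of $f_a(c)$ avoids these intervals, since otherwise it would be periodic modulo $\pi$. It is then an $f_a$-orbit that contains no critical point, is not eventually periodic, and has rotation number $\operatorname{rot}(a)$. The lower envelope gives parameters with the same properties for the local minima.

Let $E_n$ be the set of $a$ for which some $f_a^j$, $1\le j\le n$, sends a critical point to a critical point or to a periodic point of period at most $n$ on $\mathbb T$. Each such relation is an analytic equation in $a$, and we have just seen that it fails somewhere. So $E_n$ is finite in bounded intervals.

Call $a$ *good* if $\operatorname{rot}(a)/\pi$ is irrational, $a$ is the largest parameter with this rotation number, and $a\notin\bigcup_nE_n$. Only countably many rotation numbers are excluded. Hence good parameters exist, and each is approached from the right by good parameters with larger rotation number. Fix a good $a_*$ and write $f=f_{a_*}$.

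*Step 2: a repelling point whose neighborhoods grow without bound.* By Lemma 6.1, $f$ has a periodic point on $\mathbb T$. Its rotation number differs from that of $c$. Choose $2\pi l/q$ strictly between the two, with $l/q$ in lowest terms and $q$ large.

The map $\tilde f=f^q-2\pi l$ of $\mathbb R$ has one orbit tending to $+\infty$ and one tending to $-\infty$. It therefore has a fixed point. All its periodic points are repelling by Lemma 6.2, because their $f$-periods on $\mathbb T$ are multiples of $q$.

A bounded interval mapped into itself by $\tilde f$ has length at most $2\pi$, since otherwise it would contain a point with unbounded orbit. So there is a largest such interval $I_0$ containing the fixed point. It is closed, and may be a single point. By maximality $\tilde f(\partial I_0)\subseteq\partial I_0$, so an endpoint $p$ satisfies $\tilde f^2(p)=p$.

For any open interval $V\ni p$, the set $\bigcup_{n\ge0}\tilde f^n(I_0\cup V)$ is an invariant interval larger than $I_0$, hence unbounded. Each $\tilde f^n(V)$ meets $I_0$, so these intervals have unbounded lengths.

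*Step 3: a connection from $p$ to $c$ and back.* For $a$ near $a_*$, continue $p$ to $p(a)$. Take a Koenigs chart $\Psi_a:(-2,2)\to\mathbb T$, injective and jointly analytic, with $\Psi_a(0)=p(a)$ and
$$f_a^{4q}(\Psi_a(w))=\Psi_a(\mu(a)w)\quad\text{for }|\mu(a)w|<2,\qquad\mu(a)>1 .$$
By Step 2, for some $m$ the lift of $f^m(\Psi_{a_*}((-1,1)))$ has length above $4\pi$. So there are nonzero $w_1,w_2\in(-1,1)$ that $f^m\circ\Psi_{a_*}$ sends to $c$ and to $p$, respectively. Since $a_*$ is good, this map has nonzero derivative at both points. They therefore continue to analytic functions $w_1(a),w_2(a)$, with $0<|w_1|,|w_2|<1$, on an interval $[a_*,a_{**}]$ with $a_{**}$ good.

By Step 1, $f^n_{a_{**}}(c)-f^n_{a_*}(c)\to\infty$. Fix $n$ large. Then, for every $j\ge0$, the lift of
$$a\longmapsto f_a^n(c)-\Psi_a\big(\mu(a)^{-j}w_2(a)\big)$$
increases by more than $2\pi$ over $[a_*,a_{**}]$. It crosses a multiple of $2\pi$, with odd order, at some interior parameter. Different $j$ give different parameters, so one of them, $a_0$, lies outside $E_n$.

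Put $n'=n+4qj+m$ for this $j$. Near $(a,x,w)=(a_0,0,w_1(a_0))$ we can write
$$\Psi_a^{-1}f_a^{n'}(c+x)=u(a)+\beta(a,x)x^2,\qquad f_a^m\Psi_a(w)-c=\eta(a,w)\,(w-w_1(a)).$$
All functions here are analytic, and $u$ has a zero of odd order $d$ at $a_0$. The values $\bar\beta,\bar\eta,\bar w,\bar\mu$ of $\beta,\eta,w_1,\mu$ at the base point are nonzero.

*Step 4: rescaling.* Let $n_N=n'+4qN+m$. Whenever $\mu^N(u+\beta x^2)$ is close to $\bar w$,
$$f_a^{n_N}(c+x)-c=\eta\cdot\big(\mu^Nu-w_1+\mu^N\beta x^2\big).\tag{9}$$
Since $u$ changes sign, there are $a_N\to a_0$ at which $\mu^Nu=w_1$. The differences $a_N-a_0$ are nonzero and exponentially small in $N$.

Put $a=a_N+t(a_N-a_0)$. Uniformly for complex $|t|\le1$,
$$(\mu(a)/\bar\mu)^N\to1,\qquad\mu^Nu-w_1\to\bar w\big((1+t)^d-1\big).$$
The function $\mu^Nu-w_1$ vanishes at $t=0$, so $(\mu^Nu-w_1)/t\to d\bar w$ as $N\to\infty$ and $t\to0$. Now set
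$$\sigma_N=(\bar\eta\bar\beta\bar\mu^N)^{-1},\qquad x=\sigma_NX,\qquad t=\frac{\sigma_N\alpha}{d\,\bar w\bar\eta},$$
which defines $\tau_N$. Then (9), divided by $\sigma_N$, converges to $\alpha+X^2$ uniformly on compact subsets of $\mathbb C^2$. Cauchy's estimates give convergence of the derivatives. ∎

### C. The threshold

**Theorem 3.** *Let Assumption 1 hold with $\omega\ne0$. Suppose $b=0$, the gradients $\nabla\phi_1,\nabla\phi_2$ are orthonormal on $\mathcal P$, and the gains are given by (7).*

1) *Suppose $|\omega\sinh\Delta|<1$. For every sufficiently large $k$ and all $\epsilon<\epsilon_0(k)$, $F_\epsilon$ maps a simple closed curve homeomorphically onto itself. This curve attracts every point of the disc $|z|\le2$ at which $F_\epsilon$ is defined.*

2) *Suppose $|\omega\sinh\Delta|>1$. There are $k_0,\mu_0>0$ such that, for every interval $\mathcal I\subset[k_0,\infty)$ of length $4\pi/(|\omega|L)$ and all $\epsilon<\epsilon_0(\mathcal I)$, the map $F_\epsilon$ has a physical SRB measure for a set of $k\in\mathcal I$ of measure at least $\mu_0$.*

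*Proof.* 1) By (8), $m:=\min h'>0$. Let $\kappa=\min(1,m/(2|\omega|))$, and let $\eta$ be the $C^1$-distance from $F_\epsilon$ to $T_a$. By (★), we may take $\eta$ as small as needed.

Consider a $\kappa$-Lipschitz graph over $\mathbb T$ in the annulus. Along it, the first component of $F_\epsilon$ has difference quotients at least $m/2-2\eta\ge m/4$. The second component is $2\eta$-Lipschitz. So the image is again a graph, with Lipschitz constant at most $8\eta/m\le\kappa$.

The vertical distance from a point to the graph is multiplied by at most
$$\eta+8\eta(|\omega|+\eta)/m\le\tfrac12 .$$
The graph transform is thus a contraction, and its fixed graph attracts the whole annulus.

It remains to bring the disc into the annulus. The positive half-axis is a $W$-trajectory leaving $\mathcal Q$ transversally. So, for small $\epsilon$, a fixed disc $|z|<\rho_1$ in $\{x=2\}$ is filled by trajectories from $\mathcal Q$. Hence $\rho_1\le|g_\epsilon(z)|\le3$ wherever $g_\epsilon$ is defined on $|z|\le2$. After one lap, these points lie in a compact set $\mathcal C\subset\mathbb R^2\setminus\{0\}$ independent of $\epsilon$.

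Since $0<|g(z)|\le\max(1,|z|)$, some iterate of $F$ maps $\mathcal C$ into $0<|z|\le\|A\|$. For large $k$, the next iterate lies in $|y|<1/2$, because $R(\sigma)\to0$. By Lemma 1, the same iterate of $F_\epsilon$ maps $\mathcal C$ into the annulus.

2) We have $T_a^n(\theta,y)=(f_a^{n-1}(f_a(\theta)-\omega y),0)$. With the data of Lemma 7, put
$$n=n_N,\qquad\theta=c+\sigma_NX,\qquad y=\varsigma Y,\qquad a\equiv a_N+\tau_N\alpha\pmod{2\pi}.$$
Take $N$ large and then $\varsigma>0$ small. In these coordinates $T_a^n$ is as $C^2$-close to $(X^2+\alpha,0)$ on $[-4,4]^3$ as we wish. Fix $N$ and $\varsigma$.

As $k$ runs through $\mathcal I$, the parameter $a$ covers an interval of length $4\pi$, which contains a full copy of this window. By (★), for large $k_0$ and small $\epsilon$,
$$F_\epsilon^n=(X^2+\alpha,0)+\Xi(X,Y,\alpha)\quad\text{on }[-4,4]^3,$$
with $\Xi$ arbitrarily $C^2$-small.

Fix a diffeomorphism $\psi:\mathbb R\to(-4,4)$ with bounded derivatives that is the identity on $[-3,3]$. Apply Lemma 6.3 to $\Xi(\psi(X),\psi(Y),\psi(\alpha))$. For this extended map, points with $|X|>3$ escape, and all images have $|Y|<1$. The resulting measure is therefore supported where the extension equals $F_\epsilon^n$. If $(X,Y)$ is in its basin for the extension, then $(X,\psi(Y))$ is in its basin for $F_\epsilon^n$.

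Thus $F_\epsilon^n$ has a physical SRB measure, and averaging its first $n$ images gives one for $F_\epsilon$. The corresponding set of $k$ has measure at least
$$\mu_0=\frac{|\tau_N|(\alpha_0+2)}{2|\omega|L}.\qquad∎$$

**Remark 5.** The section defining $F_\epsilon$ is transverse to the flow. In the first case the curve sweeps out an attracting torus, and the laps have zero entropy. In the second case a positive *volume* of initial positions has chaotic lap statistics. Raising the mean gain does not help, because the reactive field re-expands the residual error to the size of the wake and turns it through an angle proportional to its logarithm.

## VII. Example

The three-dimensional simulation in [1] uses $|v|=1$, $k_r=2$, the repulsive level $\varphi=-0.72$, and bump functions satisfying
$$\log\frac SZ=-\frac{0.1}{0.72+\varphi}-\frac{0.1}{\varphi}.$$
Then $r_E=0.8$. If $v$ is taken tangent to the path, (4) gives
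$$|\omega|=\frac{25}{18},\qquad\nu=\frac{160}{81}>1 .$$
Theorem 2 therefore applies with these values to every closed path of Section II and all path-following gains.

Now take the unit circle, with $\phi_1=(\xi_1^2+\xi_2^2-1)/2$ and $\phi_2=\xi_3$ in coordinates centered at its center. The gradients are orthonormal on the path, and the threshold of Theorem 3 is
$$|k_1-k_2|=\frac{\operatorname{arsinh}(18/25)}{2\pi}\approx0.106 .$$
A gain difference of $0.11$ thus gives observable chaos for suitable arbitrarily large mean gains and a sufficiently small centered ball. No claim is made about the simulation in [1] itself, where the ball is not small and $v$ is transverse to the path.

## VIII. Conclusion and Future Work

In three dimensions, safety, escape from the reactive area and fast convergence to the path do not imply repeatable laps. Every thin avoidance law has a horseshoe for some description of the path and some placement of a small obstacle. For the composite field around a small centered ball, under the hypotheses of Theorem 3, observable chaos sets in at an explicit threshold. Equal path-following gains stay below it.

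Three questions remain open. 1) We have not estimated $\epsilon_0$, $\mu_0$ or the sizes of the sets of offsets, and they may be very small. 2) We do not know whether the horseshoe in Theorem 1 can always be replaced by a physical SRB measure when the law is smooth. 3) Laws with memory, laws tangent to the repulsive boundary, and laws whose deadlock set has positive area are not covered.
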